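\documentclass[journal,12pt,onecolumn]{IEEEtran}

\usepackage{cite}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage[linesnumbered,ruled]{algorithm2e}

\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\Viab}{\textnormal{Viab}}
\newcommand{\dist}{\textnormal{dist}}
\newcommand{\hgt}{\textnormal{ht}}
\newcommand{\Out}{\textnormal{out}}
\newcommand{\In}{\textnormal{in}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}

\title{\LARGE \bf Polynomial-Time Approximation of the Viability Kernel\\ for Planar Vehicles with Rational Motion Primitives}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study a planar vehicle that moves without disturbances on a bounded track by concatenating primitives from a finite library. The primitives are rigid motions with rational coordinates, and the constraints and the progress measure are Lipschitz and efficiently computable. We give a deterministic algorithm, polynomial in the input size and in $1/\delta$, that computes a subset of the viability kernel containing every state that is viable with clearance $\delta$. With the same clearance tolerance, it approximates the best long-run progress to within $\delta$ and solves reach-avoid problems with no bound on the path length. No controllability, stability or robustness is assumed. The algorithm rests on a linear program whose size is polylogarithmic in the horizon, and on a closing argument which shows that an exponentially long horizon can replace the infinite one. Such horizons are necessary. For one fixed library there are tracks of length $O(n)$ and constant width on which the classical viability iteration needs $2^{\Omega(n)}$ steps. For the same library, the inner approximation by discriminating kernels can miss an open set of viable states at every resolution.
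\end{abstract}

\section{Introduction}
Many planners for agile vehicles assemble trajectories from a finite library of motion primitives \cite{Frazzoli2005}. Each primitive changes the pose by a fixed rigid motion, and an automaton specifies which primitives may follow each other. Liniger and Lygeros \cite{Liniger2017} use this model for autonomous racing and identify two difficulties. The number of candidate plans is exponential in the horizon, and a feasible plan may end in a state from which a crash is unavoidable. They address the second difficulty with the viability kernel, the set of states from which the car can stay on the track forever. They approximate it from inside on a grid, treating the discretization error as an opponent in a game.

This leaves open whether the kernel can be computed to a prescribed accuracy with an effort known in advance. The classical grid schemes \cite{SaintPierre1994,Cardaliaguet1999} and the convex hierarchy of \cite{Korda2014} converge from outside, but convergence alone does not say when to stop. The error bound of \cite{Rieger2009} assumes a shadowing property. Inner approximations have completeness guarantees for controllable linear systems \cite{Rungger2017} and for states that remain viable under small disturbances \cite{Li2018}. The gap between robust and nominal solvability is closed in \cite{Liu2021} under a controllability assumption. A finite library need not have any of these properties, and it offers no small input variations with which to cancel a small error. One can restrict the library to primitives that preserve a lattice \cite{Pivtoraiko2009}, but general constant velocity segments do not.

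We answer the question for all planar libraries with rational data. Our first and main contribution is an algorithm that approximates the viability kernel, and the best sustainable progress, up to a clearance $\delta$ in time polynomial in the input size and $1/\delta$ (Theorem~\ref{th:main}). We are not aware of an earlier polynomial bound for this model. The guarantee has the form introduced for kinodynamic planning in \cite{Donald1993}, where a point mass with a continuum of accelerations is considered. It also gives a planner that stops in polynomial time whether or not a path exists. Resolution complete searches such as \cite{Barraquand1993,Paden2016} succeed once the resolution and search depth are large enough, but failure at a given resolution does not exclude a longer path.

The second contribution is the tool behind the algorithm, which applies to switched isometries in any fixed dimension. If the state is rounded to a grid at each of $T$ steps, the usual error estimate calls for a spacing of order $\delta/T$. We show that a spacing of order $\delta/\log(T/\delta)$ suffices for a fixed automaton (Proposition~\ref{prop:LP}). We start from the discounted occupation measure equation, as in \cite{Korda2014}. Finite linear programs for such equations appear in \cite{Gaitsgory2006,Claeys2014}, and we borrow the spreading of point masses by sampled Gaussians from nonuniform Fourier transforms \cite{Dutt1993}. The point specific to motion primitives is that Gaussian smoothing commutes with the dynamics. It therefore costs clearance only once, and the errors that do accumulate are exponentially small.

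As a third contribution, we show that the horizon which replaces the infinite one is singly exponential. A safe trajectory of that length can be turned into an infinite one with a small loss of clearance (Proposition~\ref{prop:closing}). The proof steers the car by repeating or omitting loops of the trajectory itself. Commutators of motions are a familiar source of controllability \cite{Bicchi2002,Frazzoli2005}. Here controllability is not assumed: we show that the loops can always correct those directions in which errors occur. An example shows that exponential horizons are needed, and that the convergence asserted in \cite[Proposition~2, statement~1]{Liniger2017} requires further hypotheses (Proposition~\ref{prop:example}).

Section~\ref{sec:model} introduces the model and states the main result. Section~\ref{sec:LP} develops the linear program, and Section~\ref{sec:closing} relates long and infinite horizons. The two are combined in Section~\ref{sec:algo}. Section~\ref{sec:example} gives the example and Section~\ref{sec:conclusion} concludes. Two technical parts of the proof are in Appendices~\ref{app:Fourier} and~\ref{app:short}.

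\section{Path planning model and main result}\label{sec:model}
\subsection{Vehicle model}
We identify the plane with $\mathbb{C}$. A pose $x=(\omega,p)$, with heading $|\omega|=1$ and position $p$, is the rigid motion $x(z)=p+\omega z$. Products of poses are compositions. The automaton is a finite directed graph with modes $Q$ and transitions $E$; parallel transitions are allowed. We write $\Out(q)$ and $\In(q)$ for the transitions leaving and entering $q$, and suppose that $\Out(q)\neq\emptyset$.

Each transition $e$ carries a primitive $g_e=(\lambda_e,b_e)$. At the state $\xi_k=(x_k,q_k)$ the planner selects $e_k\in\Out(q_k)$. The mode changes to the end point of $e_k$, and
\begin{align}\label{eq:model}
x_{k+1}=x_kg_{e_k},\qquad\text{that is,}\qquad \omega_{k+1}=\omega_k\lambda_{e_k},\quad p_{k+1}=p_k+\omega_kb_{e_k}.
\end{align}
The planner of \cite{Liniger2017} has this form, with $g_e$ the motion along one constant velocity segment.

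\begin{assumption}\label{as:rational}
The primitives are rational: $\lambda_e,b_e\in B^{-1}\Z[\ii]$ for an integer $B\geq2$. The unit of length is chosen so that $|b_e|\leq1$.
\end{assumption}

We use the coordinates $y(x)=(-\bar\omega p,\bar\omega)\in\mathbb{C}^2=\R^4$. In these coordinates \eqref{eq:model} reads $y_{k+1}=F_{e_k}(y_k)$, where
\begin{align*}
F_e(y',y'')=\big(\bar\lambda_e(y'-b_e),\,\bar\lambda_ey''\big)
\end{align*}
is a Euclidean isometry. Hence $\dist(x,x')=|y(x)-y(x')|$ is invariant under right multiplication, and two cars that receive the same inputs keep their distance. For a motion $a=(\omega,p)$ put $\|a\|=\dist(a,1)=(|p|^2+|\omega-1|^2)^{1/2}$. Right invariance gives
\begin{align*}
\dist(ax,x)=\|a\|=\|a^{-1}\|,\qquad \|aa'\|\leq\|a\|+\|a'\|.
\end{align*}
Since $aua^{-1}=(\omega_u,\,\omega_ap_u+(1-\omega_u)p_a)$, we also have
\begin{align}\label{eq:left}
\dist(ax,ax')\leq2\,\dist(x,x')\qquad\text{whenever }\|a\|\leq1.
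\end{align}

\subsection{Track constraints and progress}
Using $e$ at $y$ has a clearance $c_e(y)$ and earns a progress $r_e(y)$. Let $L$ be the bit length of the input, which consists of the automaton, the primitives, the description of these functions and, where needed, a rational initial state.

\begin{assumption}\label{as:Lipschitz}
The functions $c_e,r_e:\R^4\to\R$ are $1$-Lipschitz, $|r_e|\leq1$, and $c_e(y)<0$ for $|y|>2$. At a rational point they can be evaluated to accuracy $\tau$ in time polynomial in $L$, $1/\tau$ and the bit length of the point.
\end{assumption}

The constants are a normalization. For a polygonal track in the unit disc, for example, project $y$ onto the ball of radius $2$, take half the signed distance from the position $-y'\overline{y''}$ to the track boundary, and then take the minimum with $2-|y|$. Constraints on the car body or on intermediate points of a primitive can be included in $c_e$ in the same way. Larger Lipschitz constants are absorbed by rescaling $c_e$, $r_e$ and $\delta$.

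\begin{definition}
Let $s\geq0$. A trajectory is \textbf{$s$-safe} if $c_{e_k}(y_k)\geq s$ at every step, and \textbf{safe} if it is $0$-safe. The set $\Viab_s$ consists of the initial states of infinite $s$-safe trajectories, and $\Viab_0$ is the \textbf{viability kernel}. The \textbf{sustainable progress} is
\begin{align*}
P_s(\xi)=\sup\ \liminf_{n\to\infty}\frac1n\sum_{k<n}r_{e_k}(y_k),
\end{align*}
where the supremum is over infinite $s$-safe trajectories from $\xi$. It equals $-\infty$ exactly when $\xi\notin\Viab_s$.
\end{definition}

If $r_e$ measures the advance along the center line, then maximizing sustainable progress means minimizing the long-run lap time.

\subsection{Main result}
Throughout, $1/\delta\geq3$ is an integer.

\begin{theorem}\label{th:main}
Under Assumptions~\ref{as:rational} and~\ref{as:Lipschitz}, there is a deterministic algorithm that, given a rational state $\xi$ and $\delta$, computes in time polynomial in $L$ and $1/\delta$ a value $\hat P\in\mathbb{Q}\cup\{-\infty\}$ with
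\begin{align}\label{eq:main}
P_\delta(\xi)-\delta\ \leq\ \hat P\ \leq\ P_0(\xi)+\delta.
\end{align}
In particular, $\hat P$ is finite if $\xi\in\Viab_\delta$, and $\hat P=-\infty$ if $\xi\notin\Viab_0$.
\end{theorem}

\begin{corollary}\label{co:main}
Under the same assumptions the following statements hold.
\begin{itemize}
\item[1)] A finite union of balls $D$ with $\Viab_\delta\subset D\subset\Viab_0$ can be computed in time polynomial in $L$ and $1/\delta$.
\item[2)] From any rational state in $\Viab_\delta$, a deterministic controller keeps the car safe forever and computes its $k$-th input in time polynomial in $L$, $1/\delta$ and $k$.
\item[3)] Let a target $\{c_*\geq0\}$ be given by a function $c_*$ that satisfies the conditions on $c_e$. In time polynomial in $L$ and $1/\delta$ one can answer ``yes'' whenever a $\delta$-safe trajectory of any length reaches $\{c_*\geq\delta\}$, and ``no'' whenever no safe trajectory reaches the target.
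\end{itemize}
\end{corollary}

These results concern the exact model \eqref{eq:model}, without disturbances or model mismatch. Rational motions are dense, but we make no claim about the effect of rounding an irrational library. The set $D$ need not itself be invariant. The degree of the polynomial is large, and we do not propose the algorithm for real-time use.

\section{A linear program for exponentially long horizons}\label{sec:LP}
In this section the $F_e$ are arbitrary isometries of $\R^d$ with $|F_e(0)|\leq1$, and Assumption~\ref{as:Lipschitz} is read in $\R^d$. The letter $C$ denotes constants that depend only on $d$.

\subsection{Discretization of the occupation measure}
Fix an initial state $(y_0,q_0)$ with $|y_0|\leq2$, a clearance $s\geq0$, an accuracy $\alpha\in(0,1)$ and an integer $T\geq2$. With $\beta=1-1/T$, the discounted progress of an infinite trajectory is
\begin{align*}
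J=(1-\beta)\sum_{k\geq0}\beta^kr_{e_k}(y_k).
\end{align*}
Let $\ell$ be the least multiple of $32$ with $\ell\geq C_0\log_2(2|Q|T/\alpha)$, where $C_0$ is a sufficiently large constant depending on $d$. Put
\begin{align*}
h=\alpha/\ell,\qquad \sigma=\alpha/\sqrt{\ell},\qquad \eta=2^{-\ell/4}.
\end{align*}

Let $\gamma$ be the centered Gaussian density with covariance $\sigma^2I$. Its mass outside the ball of radius $\alpha$ is at most $C\ee^{-\ell/4}$. Let $\pi_y$ be the probability measure on $\{z\in h\Z^d:|z-y|\leq\alpha\}$ with weights proportional to $\gamma(z-y)$. We write $\hat m(\kappa)=\int\ee^{\ii\kappa\cdot z}\,dm(z)$ and
\begin{align*}
\mathcal K=\{\kappa\in\tfrac12\Z^d:|\kappa|\leq1/h\}.
\end{align*}
The next two estimates are proved in Appendix~\ref{app:Fourier}.

\begin{lemma}\label{le:sample}
For all $y,\kappa\in\R^d$ with $|\kappa|\leq1/h$, we have $|\hat\pi_y(\kappa)-\ee^{\ii\kappa\cdot y-\sigma^2|\kappa|^2/2}|\leq C\ee^{-\ell/4}$.
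\end{lemma}

\begin{lemma}\label{le:L1}
Let $m$ be a signed measure of total variation at most $2$, supported in $\{|z|\leq3\}$. If $|\hat m|\leq3\eta$ on $\mathcal K$, then $\|m*\gamma\|_{L^1}\leq C\sigma^{-d}\eta$.
\end{lemma}

Let $\tilde c_e,\tilde r_e$ be evaluations of $c_e,r_e$ to accuracy $\alpha$, and set
\begin{align*}
Z_e=\{z\in h\Z^d:|z|\leq2,\ \tilde c_e(z)\geq s+4\alpha\}.
\end{align*}
The unknowns are nonnegative measures $\mu_e$ on the finite sets $Z_e$. Writing $F_e\mu_e$ for the image measure, the defect of the flow balance in mode $q$ is
\begin{align*}
m_q=\sum_{e\in\Out(q)}\mu_e-\beta\sum_{e\in\In(q)}F_e\mu_e-(1-\beta)\mathbf{1}_{\{q=q_0\}}\,\pi_{y_0}.
\end{align*}
We require the defect to be small only at low frequencies:
\begin{align}
\hat P=\max_{\mu\geq0}\quad&\sum_{e}\sum_{z\in Z_e}\mu_e(z)\,\tilde r_e(z)\nonumber\\
\text{s.t.}\quad&\sum_e\sum_{z\in Z_e}\mu_e(z)=1,\label{eq:LP}\\
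&|\textnormal{Re}\,\hat m_q(\kappa)|\leq\eta,\quad|\textnormal{Im}\,\hat m_q(\kappa)|\leq\eta\qquad(q\in Q,\ \kappa\in\mathcal K).\nonumber
\end{align}
We set $\hat P=-\infty$ if the program is infeasible. The coefficients in the last line are rounded to $O(\ell)$ bits, so that each left-hand side changes by at most $\eta/2$ for measures of total mass one. For such measures, $|\hat m_q|\leq\eta/2$ on $\mathcal K$ for all $q$ is sufficient for feasibility, and $|\hat m_q|\leq3\eta$ is necessary. The program has $O(|E|(\ell/\alpha)^d)$ variables and constraints.

\subsection{Reconstructing controls}
Given an optimal solution, define the densities $f_e=\mu_e*\gamma$ and $f_q=\sum_{e\in\Out(q)}f_e$. The controller draws a virtual initial point $Y_0$ with density $\pi_{y_0}*\gamma$. At time $k$ it selects
\begin{align}\label{eq:policy}
e_k=e\in\Out(q_k)\quad\text{with probability}\quad f_e(Y_k)/f_{q_k}(Y_k),
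\end{align}
and sets $Y_{k+1}=F_{e_k}(Y_k)$. In a mode with $f_q\equiv0$ it uses any fixed outgoing transition. The real car receives the same inputs, so $|Y_k-y_k|=|Y_0-y_0|$ for all $k$.

\begin{proposition}\label{prop:LP}
The program \eqref{eq:LP} has the following properties.
\begin{itemize}
\item[1)] If an infinite $(s+6\alpha)$-safe trajectory from $(y_0,q_0)$ has discounted progress $J$, then $\hat P\geq J-2\alpha$.
\item[2)] If \eqref{eq:LP} is feasible, then under \eqref{eq:policy} the first $\ell T/32$ steps of the real car are $s$-safe with probability at least $1-2^{-\ell/32}$, and $\mathbb{E}J\geq\hat P-5\alpha$.
\end{itemize}
\end{proposition}
\begin{IEEEproof}
1) Put $\mu_e=(1-\beta)\sum_{k:\,e_k=e}\beta^k\pi_{y_k}$. By the Lipschitz bounds, $\mu_e$ is supported in $Z_e$ and the objective is at least $J-2\alpha$. The total mass is one, and
\begin{align*}
m_q=(1-\beta)\sum_{k\geq1:\,q_k=q}\beta^k\big(\pi_{y_k}-F_{e_{k-1}}\pi_{y_{k-1}}\big).
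\end{align*}
If $F(z)=Oz+b$ with $O$ orthogonal, the transform of $F\pi_y$ at $\kappa$ is $\ee^{\ii\kappa\cdot b}\hat\pi_y(O^\top\kappa)$. As $|O^\top\kappa|=|\kappa|$, Lemma~\ref{le:sample} shows that it differs from $\hat\pi_{F(y)}(\kappa)$ by at most $C\ee^{-\ell/4}\leq\eta/2$ on $\mathcal K$. Hence $\mu$ is feasible.

2) Put $\eta_1=2^{-\ell/8}$. Let $\mathcal P$ be the Markov operator that maps the density of $(Y_k,q_k)$ to that of $(Y_{k+1},q_{k+1})$, and let $\phi$ be the density of $(Y_0,q_0)$. Since $\gamma$ is radial, the probability density $f=(f_q)_q$ satisfies
\begin{align*}
(\mathcal Pf)_q=\sum_{e\in\In(q)}f_e\circ F_e^{-1}=\sum_{e\in\In(q)}(F_e\mu_e)*\gamma.
\end{align*}
Therefore
\begin{align*}
f-\beta\mathcal Pf-(1-\beta)\phi=(m_q*\gamma)_q.
\end{align*}
By Lemma~\ref{le:L1} and the choice of $\ell$, the right-hand side has $L^1$ norm at most $\eta_1$. The discounted density $\bar f=(1-\beta)\sum_k\beta^k\mathcal P^k\phi$ solves the same equation with right-hand side zero. Since $\mathcal P$ does not increase the $L^1$ norm,
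\begin{align}\label{eq:TV}
\|f-\bar f\|_{L^1}\leq T\eta_1.
\end{align}

Call a pair $(Y,e)$ bad if no point of $Z_e$ is within $\alpha$ of $Y$. Drawing a state from $f$ and a transition from \eqref{eq:policy} is the same as drawing $(z,e)$ from $\mu$ and adding Gaussian noise to $z$. This gives a bad pair with probability at most $\eta_1$. By \eqref{eq:TV},
\begin{align*}
(1-\beta)\sum_k\beta^k\,\mathbb{P}\big[(Y_k,e_k)\text{ is bad}\big]\leq2T\eta_1.
\end{align*}
For $k<\ell T/32$ we have $\beta^k\geq2^{-\ell/16}$, because $\beta^T\geq1/4$. Moreover, $\mathbb{P}[|Y_0-y_0|>2\alpha]\leq\eta_1$. Thus, outside an event of probability at most $3T^22^{-\ell/16}\leq2^{-\ell/32}$, every such $y_k$ is within $3\alpha$ of $Z_{e_k}$. As $c_e\geq s+3\alpha$ on $Z_e$, these steps are $s$-safe.

Finally, the mean of $r_e(Y)$ under $f$ is at least $\hat P-2\alpha$, since the noise has mean length at most $\sigma\sqrt d\leq\alpha$. Passing to $\bar f$ costs at most $T\eta_1\leq\alpha$. Passing from $Y_k$ to $y_k$ costs at most $\mathbb{E}|Y_0-y_0|\leq2\alpha$.
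\end{IEEEproof}

\section{From long horizons to the infinite horizon}\label{sec:closing}
We return to the planar model under Assumptions~\ref{as:rational} and~\ref{as:Lipschitz}.

\subsection{Cells and loops}
Let $1/\alpha\geq100$ be an integer, and define
\begin{align}\label{eq:constants}
N=|Q|\Big(\frac{13}{\alpha}\Big)^4,\quad \nu=B^{-3N-2},\quad S=\frac{50}{\alpha\nu^{4}},\quad \varepsilon=\frac{\alpha\nu}{2S},\quad M=N\Big(\frac{\alpha}{\varepsilon}\Big)^4.
\end{align}
The number $N$ is polynomial in $|Q|$ and $1/\alpha$, and $\log M=O(N\log B)$.

All states of a safe trajectory of positive length satisfy $|y|\leq3$. Cover this ball by a grid of disjoint half-open cubes of side $\alpha/2$. A \emph{cell} consists of the states with a given mode and with $y$ in a given cube. Subdividing the cubes into cubes of side $\varepsilon/2$ gives the \emph{fine cells}. There are at most $N$ cells, of diameter at most $\alpha$, and at most $M$ fine cells, of diameter at most $\varepsilon$.

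A \emph{loop} of a trajectory is a pair of times $j<k$ at which it is in the same cell. Its \emph{displacement} is $w=x_kx_j^{-1}$, so $\|w\|\leq\alpha$. A finite trajectory of positive length is \emph{closed} if it starts and ends in the same fine cell.

We say that a car at $(ax_k,q_k)$ is at index $k$ with \emph{offset} $a$. Applying $e_k$ advances the index and preserves the offset. For a loop $j<k$,
\begin{align}\label{eq:edit}
ax_k=(aw)x_j,\qquad ax_j=(aw^{-1})x_k.
\end{align}
Thus driving the loop twice changes the offset to $aw$, and omitting it changes the offset to $aw^{-1}$. Both produce exact trajectories of \eqref{eq:model}.

A trajectory \emph{follows} a given one \emph{within $\rho$} if each of its steps applies some $e_k$ at a pose within distance $\rho$ of $x_k$. It then loses at most $\rho$ of clearance.

The next lemma gives lower bounds on displacements that do not depend on the length of the trajectory.

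\begin{lemma}\label{le:types}
Every finite safe trajectory is of one of the following types.
\begin{itemize}
\item[(T)] All loop displacements are translations, and both coordinates of every $x_0^{-1}x_k$ lie in $B^{-N-1}\Z[\ii]$.
\item[(R)] Some loop displacement $w_1$ is a rotation about a point $o$ by a factor $\omega$ with $|\omega-1|\geq\nu$, and all loop displacements fix $o$.
\item[(F)] There is such a rotation $w_1$, and a loop displacement $w_2$ with $|w_2(o)-o|\geq\nu$.
\end{itemize}
The loop displacements all commute in cases (T) and (R), but not in case (F).
\end{lemma}
\begin{IEEEproof}
We use the following observation.
\begin{itemize}
\item[$(*)$] If a sequence $v_{k+1}=\Phi_{e_k}(v_k)$ takes at most $N+1$ values up to some time, then each of these values is obtained from $v_0$ by at most $N$ of the maps $\Phi_e$.
\end{itemize}
Indeed, it suffices to erase the steps between equal values.

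Keep the set of loops fixed and express all poses in the frame of $x_0$, writing $x_0^{-1}x_k=(\omega_k,p_k)$. This conjugates the displacements and does not affect the claims.

Let $k_1$ be the first time at which a loop $j<k_1$ with $\omega_j\neq\omega_{k_1}$ ends, or the final time if there is none. Before $k_1$ the heading is determined by the cell. By $(*)$, for all $k\leq k_1$,
\begin{align*}
\omega_k\in B^{-N}\Z[\ii],\qquad p_k=\sum_{l<k}\omega_lb_{e_l}\in B^{-N-1}\Z[\ii].
\end{align*}
If there is no such loop, this is case (T). Otherwise its displacement $w_1$ rotates by $\omega=\omega_{k_1}\bar\omega_j$, with $|\omega-1|\geq B^{-N}\geq\nu$, about
\begin{align*}
o=\frac{\omega_jp_{k_1}-\omega_{k_1}p_j}{\omega_j-\omega_{k_1}}\in G^{-1}B^{-N-1}\Z[\ii].
\end{align*}
Here $G=B^N(\omega_j-\omega_{k_1})$ is a Gaussian integer with $0<|G|\leq2B^N$.

Now let $v_k=\bar\omega_k(o-p_k)$ be the point $o$ as seen from the car. It satisfies $v_0=o$ and $v_{k+1}=\bar\lambda_{e_k}(v_k-b_{e_k})$. A loop $j<k$ with displacement $w$ has $|w(o)-o|=|v_j-v_k|$. If this vanishes for all loops, we are in case (R). Otherwise let $w_2$ belong to a loop that moves $o$ and ends as early as possible. Before it ends, $v_k$ is determined by the cell. By $(*)$, up to and including its end, $v_k\in G^{-1}B^{-2N-1}\Z[\ii]$. Hence $|w_2(o)-o|\geq1/(2B^{3N+1})\geq\nu$.

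The last claim holds because a motion that commutes with $w_1$ must fix its unique fixed point.
\end{IEEEproof}

\subsection{Repeating a closed trajectory forever}
Consider a closed trajectory of length $n$. Its closing error $u=x_nx_0^{-1}$ is itself a loop displacement, and $\|u\|\leq\varepsilon$. A \emph{plain lap} drives the trajectory once and resets the index to $0$, changing the offset from $a$ to $au$. A \emph{modified lap} also repeats or omits one loop. By \eqref{eq:edit} it changes the offset to $aw^{\pm1}u$. It consists of at most two segments of the trajectory and has at most $2n$ steps. A \emph{round} consists of $S$ laps.

\begin{proposition}\label{prop:closing}
Consider a closed safe trajectory with mean progress $\bar r$ per step.
\begin{itemize}
\item[1)] Some infinite trajectory from its initial state follows it within $30\alpha$ and has lower limit of the mean progress at least $\bar r-35\alpha$.
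\item[2)] If it is of type (F), then from any offset of norm at most $11\alpha$, some round follows it within $30\alpha$ and ends with an offset of norm at most $10\alpha$.
\end{itemize}
\end{proposition}
\begin{IEEEproof}
For each type we construct rounds with at most $\alpha S=50\nu^{-4}$ modified laps.

\emph{Type (T).} The motion $x_0^{-1}x_n$ is a translation by an element of $B^{-N-1}\Z[\ii]$ of modulus $\|u\|\leq\varepsilon<B^{-N-1}$. Hence $u=1$, and plain laps suffice.

\emph{Type (R).} The closing error and all offsets are rotations about $o$. Let $\theta,\psi\in(-\pi,\pi]$ be the angles of $w_1$ and $u$. Then $S|\psi|\leq2S\varepsilon\leq\nu\leq|\theta|$. Suppose that a round starts with an offset angle of modulus at most $2|\theta|$. In the first lap use $w_1$ or $w_1^{-1}$ to reduce this modulus to at most $|\theta|$, and let the other laps be plain. The modulus stays at most $2|\theta|$ until the round ends. A rotation by $\varphi$ about $o$ has norm
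\begin{align}\label{eq:rotnorm}
|\ee^{\ii\varphi}-1|\,(1+|o|^2)^{1/2},
\end{align}
so all offsets have norm at most $\pi\|w_1\|\leq4\alpha$.

\emph{Type (F).} The products
\begin{align*}
t_1=w_2w_1w_2^{-1}w_1^{-1},\qquad t_2=w_1t_1w_1^{-1}
\end{align*}
are the translations by $\tau=(1-\omega)(w_2(o)-o)$ and by $\omega\tau$. We have $\nu^2\leq|\tau|\leq4\alpha$, and the angle $\theta$ of $\omega$ satisfies $|\sin\theta|\geq\nu/2$. We first ignore $u$, and reduce an offset of norm at most $11\alpha$ by multiplying it on the right by the letters $w_1^{\pm1},w_2^{\pm1}$.

An offset $(\omega_a,p)$ with $|p|\leq11\alpha$ can be \emph{centered} as follows. Write $-p=k_1\omega_a\tau+k_2\omega_a\omega\tau$ with real coefficients, so that $|k_1|,|k_2|\leq2\nu^{-3}$. As a parameter $t$ increases from $0$ to $1$, apply $t_1^{\pm1}$ and $t_2^{\pm1}$ so that their total exponents are $tk_1$ and $tk_2$ rounded toward zero. After each translation the position is within $2|\tau|\leq8\alpha$ of $(1-t)p$. This uses at most $24\nu^{-3}$ letters, preserves the heading, and ends with a position of modulus at most $8\alpha$.

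Center the offset once. As long as its angle has modulus at least $|\theta|$, reduce that modulus by $|\theta|$ with one letter $w_1^{\pm1}$, and center again. That letter moves the position by at most $\alpha$. There are at most $1/\nu$ repetitions, so at most $50\nu^{-4}$ letters are used in total. The final offset has $|p|\leq8\alpha$ and $|\omega_a-1|\leq\alpha$, hence norm at most $9\alpha$. Between the words $t_1^{\pm1},t_2^{\pm1}$ we always have $|p|\leq19\alpha$ and $|\omega_a-1|\leq11\alpha$, hence norm at most $22\alpha$. Inside these words the norm is at most $28\alpha$.

Now realize each letter by one modified lap, and complete the round with plain laps. Each actual offset is one of the products above with at most $S$ factors $u$ inserted. Delete these factors from left to right. The product $a'$ to the left of the deleted factor is always one of the ideal offsets. By right invariance and \eqref{eq:left}, each deletion moves the product by $\dist(a'u,a')\leq2\varepsilon$. The total error is at most $2S\varepsilon\leq\alpha$. This proves 2), and such rounds can be repeated forever.

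\emph{Progress.} A plain lap has mean progress at least $\bar r-30\alpha$. Relative to this rate, a modified lap loses at most $4n$. A round has at least $(1-\alpha)Sn$ steps, so its mean progress is at least
\begin{align*}
\bar r-30\alpha-\frac{4\alpha}{1-\alpha}\geq\bar r-35\alpha.
\end{align*}
Rounds have bounded length, and 1) follows.
\end{IEEEproof}

\begin{corollary}\label{co:horizon}
If a $30\alpha$-safe trajectory of length $M$ starts at $\xi$, then $\xi\in\Viab_0$. For $\xi\in\Viab_0$, every $30\alpha$-safe trajectory of length $n$ from $\xi$ satisfies
\begin{align}\label{eq:partial}
\sum_{k<n}r_{e_k}(y_k)\leq n\big(P_0(\xi)+35\alpha\big)+2M.
\end{align}
\end{corollary}
\begin{IEEEproof}
A trajectory of length $M$ visits some fine cell twice. Drive to the first of these visits and apply Proposition~\ref{prop:closing}. The same argument shows that every closed segment of a $30\alpha$-safe trajectory from $\xi$ has mean progress at most $P_0(\xi)+35\alpha$.

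To obtain \eqref{eq:partial}, pass from time $0$ to the last visit to the current fine cell, take one step, and repeat. This splits the trajectory into closed segments and at most $M$ single steps. Each single step earns at most $1\leq P_0(\xi)+2$.
\end{IEEEproof}

\subsection{Length of transients}
The best laps may be available only after a transient. To find them within a finite horizon we also need to bound its length.

\begin{proposition}\label{prop:short}
There is a computable absolute constant $C_1$ such that the following holds with $T_1=\exp((N\log B)^{C_1})$. For every finite safe trajectory, some trajectory of length at most $T_1$ starts at the same state, follows it within $35\alpha$, and ends in the same mode within distance $35\alpha$ of its final pose.
\end{proposition}
\begin{IEEEproof}
The proof is given in Appendix~\ref{app:short}.
\end{IEEEproof}

\section{Computing the kernel and the best progress}\label{sec:algo}
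\begin{algorithm}[h]
\caption{Viability and sustainable progress of $\xi=(x_0,q_0)$}\label{algo}
if $|y(x_0)|>2$, return $-\infty$\;
set $\alpha=\delta/100$ and $s=30\alpha$\;
choose an integer $T\geq\max(M,T_1)/\alpha$ with $\log T$ polynomial in $N\log B$\;
solve \eqref{eq:LP} with $d=4$ and return $\hat P$\;
\end{algorithm}

\begin{IEEEproof}[Proof of Theorem~\ref{th:main}]
We analyze Algorithm~\ref{algo}. If $|y(x_0)|>2$, no step is safe and the answer is correct. Otherwise $N$, $\log B$, $\log T$ and $\ell$ are polynomial in $L$ and $1/\delta$. Thus \eqref{eq:LP} is a rational linear program that can be written down and solved in polynomial time \cite{Schrijver1986}.

\emph{Lower bound.} Suppose that $P_\delta(\xi)$ is finite. Take a $\delta$-safe trajectory whose mean progress has lower limit at least $P_\delta(\xi)-\alpha$. Let $J_k$ be the discounted progress of its tail from time $k$. Since $J_k=(1-\beta)r_{e_k}(y_k)+\beta J_{k+1}$,
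\begin{align*}
\sum_{k<n}r_{e_k}(y_k)=\sum_{k<n}J_k+\frac{\beta}{1-\beta}(J_0-J_n).
\end{align*}
Hence $J_k\geq P_\delta(\xi)-2\alpha$ for some $k$.

Shorten the first $k$ steps by Proposition~\ref{prop:short}, and then apply $e_k,e_{k+1},\dots$ unchanged. The new tail stays within $35\alpha$ of the old one. The whole trajectory has clearance at least $65\alpha\geq s+6\alpha$. Its initial part has discount weight at most $T_1/T\leq\alpha$, so its discounted progress is at least $J_k-35\alpha-2\alpha$. Statement 1) of Proposition~\ref{prop:LP} gives
\begin{align}\label{eq:lower}
\hat P\geq P_\delta(\xi)-41\alpha.
\end{align}

\emph{Upper bound.} Suppose that \eqref{eq:LP} is feasible, and let $T'=\ell T/32\geq M$. By statement 2) of Proposition~\ref{prop:LP}, the first $T'$ steps under \eqref{eq:policy} are $30\alpha$-safe with probability at least $1-\alpha$. Corollary~\ref{co:horizon} gives $\xi\in\Viab_0$.

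On this event put $a_k=r_{e_k}(y_k)-P_0(\xi)-35\alpha\leq2$. By \eqref{eq:partial}, the partial sums of the $a_k$ up to time $T'$ are at most $2M$. Summation by parts yields
\begin{align*}
J-P_0(\xi)-35\alpha=(1-\beta)\sum_k\beta^ka_k\leq\frac{2M}{T}+2\beta^{T'}\leq4\alpha.
\end{align*}
Off the event, $J\leq1\leq P_0(\xi)+2$. Therefore $\hat P-5\alpha\leq\mathbb{E}J\leq P_0(\xi)+41\alpha$. Together with \eqref{eq:lower}, this proves \eqref{eq:main}.
\end{IEEEproof}

The proof also yields a racing policy. Let $\xi\in\Viab_\delta$ and let $T\geq\max(M,T_1)/\alpha$ be any integer. Then \eqref{eq:policy} is safe for $T$ steps with probability at least $1-1/T$, and its expected discounted progress is at least $P_\delta(\xi)-\delta$. The number of terms in the formula is polynomial in $L$, $1/\delta$ and $\log T$.

\begin{IEEEproof}[Proof of Corollary~\ref{co:main}]
For rational $s\geq0$, apply Theorem~\ref{th:main} to the functions $c_e-s$ with tolerance $\delta'$. This gives an $(s,\delta')$-\emph{test}, which accepts all rational states of $\Viab_{s+\delta'}$ and only states of $\Viab_s$.

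1) In each mode choose polynomially many rational poses so that every pose with $|y|\leq2$ is within $\delta/4$ of one of them. Apply the $(\delta/4,\delta/2)$-test to each. Let $D$ be the union of the closed balls of radius $\delta/4$, in the corresponding modes, around the accepted poses. Moving the initial pose by $\delta/4$ and keeping the inputs costs at most $\delta/4$ of clearance. Both inclusions follow.

2) Put $s_k=\delta/(k+1)$ and $\delta_k=s_k-s_{k+1}$, and suppose that $\xi_k\in\Viab_{s_k}$. For each $e\in\Out(q_k)$, evaluate $c_e(y_k)$ to accuracy $\delta_k/2$ and apply the $(s_{k+1},\delta_k)$-test to the successor. Some transition has computed clearance at least $s_k-\delta_k/2$ and an accepted successor. Any such transition is safe and leads into $\Viab_{s_{k+1}}$. The bit length of $x_k$ and the number $1/\delta_k$ are polynomial in $L$, $1/\delta$ and $k$.

3) Add a terminal mode, with a transition into it from every mode, including itself. Give the new transitions the identity motion, clearance $c_*$ and progress $1$. Give all others progress $0$. Then $P_\delta=1$ in the first case and $P_0\leq0$ in the second. It suffices to compare $\hat P$ with $1/2$.
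\end{IEEEproof}

The dependence on $1/\delta$ cannot be replaced by a polynomial in $\log(1/\delta)$ unless $\mathrm{P}=\mathrm{PSPACE}$. Translations along a line simulate a bounded one-counter automaton with binary updates, whose reachability problem is PSPACE-complete \cite{Fearnley2015}. Statement 3) decides that problem exactly if the constraints are placed halfway between counter values and $1/\delta$ is a suitable multiple of the counter bound.

\section{Comparison with the viability and discriminating kernel algorithms}\label{sec:example}
Consider one mode with the six primitives $(\lambda,\lambda)$, where
\begin{align*}
\lambda\in\{1,\ \ii,\ \lambda_1^{\pm1},\ \lambda_2^{\pm1}\},\qquad \lambda_1=\frac{4+\ii}{4-\ii},\quad\lambda_2=\frac{6+\ii}{6-\ii}.
\end{align*}
Each has the effect of turning by $\lambda$ and advancing one unit. The angles of $\lambda_1$ and $\lambda_2$ are about $28.1^\circ$ and $18.9^\circ$. The constraint is that the position lies on the track at every sampling time. In this section clearance means distance to the track boundary.

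We recall three constructions used in \cite{Liniger2017}. The viability iteration retains after $k$ iterations the states that can survive $k$ steps. The $r$-expanded dynamics may add any correction of size at most $r$ after each step. In the discriminating kernel, an opponent adds a disturbance of size at most $r$ at each step.

\begin{proposition}\label{prop:example}
There is a constant $\varrho>0$ such that the following statements hold for this library.
\begin{itemize}
\item[1)] For every large $n$ there are a closed track of length $O(n)$ and width $\varrho/5$, and a state that is not viable but can be driven for $2^{n/3}$ steps with clearance $\varrho/20$. This state is viable for the $r$-expanded dynamics whenever $r\geq2^{-n/3}$.
\item[2)] There are a closed track and a nonempty open set of states, all viable with clearance $\varrho/20$, none of which belongs to the discriminating kernel for any $r>0$.
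\end{itemize}
\end{proposition}
\begin{IEEEproof}
\emph{Two nearly equal translations.} Start at the identity pose and take five straight steps. Then use $\lambda_1$ when the heading angle is nonpositive and $\lambda_2^{-1}$ otherwise, until $\lambda_1$ has been used $n$ times. This takes at most $3n$ turns, and the angle stays in $(-19^\circ,29^\circ)$. Apply the inverse turns in reverse order and finish with five straight steps. After each of the first $n$ uses of $\lambda_1$, we may insert one extra straight step.

This gives $2^n$ input sequences of length at most $7n+10$, each of which produces a translation. The difference of two of these translations has the form $\sum_k\epsilon_k\lambda_1^k\lambda_2^{-j_k}$, with $\epsilon_k\in\{0,\pm1\}$ not all zero. It is nonzero, because its nonzero terms have different valuations at the Gaussian prime $4+\ii$. By the pigeonhole principle, two sequences $\mathbf a,\mathbf a'$ produce translations $z,z'$ with
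\begin{align*}
0<|z-z'|=O(n2^{-n/2}).
\end{align*}

\emph{The track.} Let $\mathbf v$ consist of the primitive with $\lambda=\ii$, then $100n$ straight steps, then $\lambda=\ii$ again. Its motion is a rotation by $\pi$. Hence the lap $\mathbf a\mathbf v\mathbf a'\mathbf v$ produces the translation $z-z'$. Join its successive positions $p_k$ by edges, moving the last vertex onto the first. This center line has two long vertical sides and two distant sides on which the horizontal coordinate is monotone. The track is its closed $\varrho/10$-neighborhood.

We claim that, for some $\varrho\in(0,1)$ independent of $n$, any primitive other than the prescribed one takes the pose $x_k$ to a position at distance at least $\varrho$ from the center line. Ignore the closing error, which tends to zero. The part of the center line within distance $2$ of $p_k$ lies on the three preceding and three following edges. The directions of three consecutive edges differ by at most $90^\circ$, so the distance from $p_k$ increases strictly along both branches. The center line therefore meets the unit circle about $p_k$ only at $p_{k-1}$ and $p_{k+1}$. A wrong primitive ends at a different point of this circle, since $\lambda\neq-1$. Up to rigid motions there are finitely many such local configurations, which proves the claim.

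Consequently, the input sequence is forced as long as the offset moves every point within distance $2$ of the center line by at most $\varrho/2$.

1) After $j$ laps the offset is the translation by $j(z-z')$. For large $n$ its length stays below $\varrho/20$ for $2^{n/3}$ laps. Eventually it lies between $0.4\varrho$ and $0.5\varrho$, so one of its components exceeds $\varrho/4$. At the latest in that lap, the car leaves the track on a horizontal or a vertical straight. The initial state is therefore not viable. With the expanded dynamics, one correction of size $|z-z'|\leq2^{-n/3}$ closes the lap exactly.

2) Fix a large $n$ and build the track from the periodic lap $\mathbf a\mathbf v\mathbf a\mathbf v$. Consider the initial offsets that move all points within distance $2$ of the center line by less than $\varrho/20$. They form an open set of states that are viable with clearance $\varrho/20$. Given $r>0$, let the opponent add at each step the same positive horizontal shift, at most $r$ per step and at most $\varrho/20$ per lap. The inputs are forced until the total shift reaches $0.4\varrho$. While it grows from $0.3\varrho$ to $0.4\varrho$, the car passes a vertical straight with a horizontal error of at least $\varrho/4$, and is off the track.
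\end{IEEEproof}

Statement 1) shows that the horizon in Corollary~\ref{co:horizon} cannot be made polynomial, even for a fixed library. After scaling to the unit disc, the relevant clearance is of order $1/n$, and Algorithm~\ref{algo} rejects the state in time polynomial in $n$. Statement 2) shows that the discriminating kernels of \cite{Liniger2017} need not converge to the viability kernel as $r\to0$. It does not affect their validity as inner approximations.

\section{Conclusion}\label{sec:conclusion}
For a planar vehicle with finitely many rational motion primitives, Lipschitz constraints and no disturbances, infinite horizon safety, long-run progress and reachability can be computed up to a clearance $\delta$ in time polynomial in the input size and $1/\delta$. Exponentially long horizons are sufficient and sometimes necessary, and the symmetry of the model allows them to be handled by a linear program of polynomial size.

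Several questions remain. Proposition~\ref{prop:LP} holds in any fixed dimension, but our closing argument is planar, so the infinite horizon problem for vehicles in space is not settled here. We also do not treat games against an opposing car. Finally, we have not tested whether \eqref{eq:LP}, with moderate values of $\ell$, can compete with lookup tables in practice.

\appendices
\section{Fourier estimates}\label{app:Fourier}
Recall that $\sigma^2/h^2=\alpha^2/\sigma^2=\ell$.

\begin{IEEEproof}[Proof of Lemma~\ref{le:sample}]
Poisson summation gives
\begin{align*}
\sum_{z\in h\Z^d}h^d\gamma(z-y)\ee^{\ii\kappa\cdot z}=\sum_{j\in\Z^d}\ee^{\ii(\kappa+2\pi j/h)\cdot y}\,\ee^{-\sigma^2|\kappa+2\pi j/h|^2/2}.
\end{align*}
For $j\neq0$ we have $|\kappa+2\pi j/h|\geq|j|/h$, so these terms contribute at most $C\ee^{-\ell/2}$.

For $|z-y|>\alpha$ we have $\gamma(z-y)\leq2^{d/2}\ee^{-\ell/4}\gamma'(z-y)$, where $\gamma'$ is the Gaussian density with covariance $2\sigma^2I$. Poisson summation also gives $\sum_zh^d\gamma'(z-y)\leq C$. Restricting the sum to $|z-y|\leq\alpha$ therefore changes it by at most $C\ee^{-\ell/4}$. The case $\kappa=0$ shows that the normalizing constant is $1+O(\ee^{-\ell/4})$.
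\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma~\ref{le:L1}]
Periodize $m*\gamma$ over the lattice $4\pi\Z^d$. By its Fourier series, the $L^1$ norm of the periodization on $[-2\pi,2\pi]^d$ is at most
\begin{align*}
\sum_{\kappa\in\frac12\Z^d}|\hat m(\kappa)|\,\ee^{-\sigma^2|\kappa|^2/2}\leq\big(3\eta+2\ee^{-\ell/4}\big)\sum_{\kappa\in\frac12\Z^d}\ee^{-\sigma^2|\kappa|^2/4}\leq C\sigma^{-d}\eta.
\end{align*}
Here we used $|\hat m|\leq2$ and $\sigma^2|\kappa|^2>\ell$ outside $\mathcal K$. The norm $\|m*\gamma\|_{L^1}$ exceeds that of the periodization by at most twice the integral of $|m*\gamma|$ outside the cube. As $m$ is supported in the ball of radius $3$, this integral is at most $C\ee^{-\ell/4}$.
\end{IEEEproof}

\section{Shortening trajectories}\label{app:short}
\subsection{Arithmetic tools}
Let $\mathbb U$ be the group of elements of $\mathbb{Q}(\ii)$ of modulus one. By unique factorization in $\Z[\ii]$, it is the product of $\{\pm1,\pm\ii\}$ and a free abelian group. For $\omega=G'/G\in\mathbb U$ in lowest terms, the logarithmic Weil height is $\hgt(\omega)=\log|G|$. It satisfies
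\begin{align*}
\hgt(\omega\omega')\leq\hgt(\omega)+\hgt(\omega'),\qquad\hgt(\ii^j\omega^k)=|k|\,\hgt(\omega),\qquad\hgt(\lambda_e)\leq\log B.
\end{align*}
Elements other than $\pm1,\pm\ii$ have height at least $\frac12\log5>\frac12$. At most $(3\ee^t)^4$ elements have height at most $t$.

We use the following special case of the lower bounds for linear forms in logarithms \cite{Baker1993,Matveev2000}. There is a computable absolute constant $C_2$ such that, if $u_1,u_2,u_3\in\mathbb U$ have height at most $t$ with $t\geq1$, and $k_1,k_2,k_3$ are integers of modulus at most $K$ with $K\geq2$, then
\begin{align}\label{eq:Baker}
u_1^{k_1}u_2^{k_2}u_3^{k_3}=1\qquad\text{or}\qquad|u_1^{k_1}u_2^{k_2}u_3^{k_3}-1|\geq\exp(-C_2t^3\log K).
\end{align}

\subsection{Commutative trajectories}
Call a finite safe trajectory \emph{commutative} if its loop displacements commute, that is, if it has type (T) or (R). Segments of a commutative trajectory are commutative, and so is every single step. Given $0<\zeta\leq\alpha$, call a quantity \emph{moderate} if it is bounded by the exponential of a fixed polynomial in $N\log B+\log(1/\zeta)$.

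\begin{lemma}\label{le:comm}
For every commutative trajectory, some trajectory of moderate length starts at the same state, follows it within $2\alpha$, and ends in the same mode within distance $\zeta$ of its final pose.
\end{lemma}
\begin{IEEEproof}
Erase the steps between equal states. The result is still commutative, and none of its loop displacements is the identity. If it has type (T), its poses relative to $x_0$ have bounded coordinates in $B^{-N-1}\Z[\ii]$. Its states are distinct, so its length is already moderate.

Suppose that it has type (R). All loop displacements are then nontrivial rotations about $o$. Applying \eqref{eq:rotnorm} to $w_1$ gives $(1+|o|^2)^{1/2}\leq1/\nu$. Thus a rotation by $\varphi$ about $o$ has norm at most $|\varphi|/\nu$. Put $A=\lceil4/(\nu\zeta)\rceil$, and call a segment of $W_0=7NA$ steps a \emph{window}.

\emph{Step 1: small angles.} We show that every window contains loops with angles $\theta_1,\theta_2$ such that
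\begin{align}\label{eq:medium}
\vartheta\leq|k_1\theta_1+k_2\theta_2|\leq1/A\qquad\text{for some integers }|k_1|,|k_2|\leq A.
\end{align}
Here $\vartheta$ does not depend on the window and $1/\vartheta$ is moderate. Moreover, only a moderate number of pairs $(\theta_1,\theta_2)$ is used.

The first $N$ steps of the window contain a loop. Its rotation factor $u_1=\ee^{\ii\theta_1}$ has height at most $N\log B$. Since $0<|u_1-1|\leq\alpha$, it is not a root of unity. Let $\Gamma$ consist of the elements of $\mathbb U$ that have a positive power in the group generated by $u_1$. Then $\Gamma$ is generated by $\ii$ and one element $u_0$ of infinite order, with $\hgt(u_0)\leq\hgt(u_1)$. There are two cases.

Suppose first that all loops of the window have rotation factors in $\Gamma$. Divide the circle of headings into $7A$ equal arcs. Two states of the window share both a cell and an arc, which gives a loop with $0<|\theta_2|\leq1/A$. Put $u_2=\ee^{\ii\theta_2}$, $(k_1,k_2)=(0,1)$ and $u'=1$.

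Otherwise, take a loop with rotation factor $u_2=\ee^{\ii\theta_2}\notin\Gamma$ that ends as early as possible. Measure headings from the start of the window. Before this loop ends, their cosets modulo $\Gamma$ are determined by the cell. Observation $(*)$, applied to these cosets, gives $u_2\in u'\Gamma$ with $\hgt(u')\leq2N\log B$. Since $|\theta_1|,|\theta_2|\leq1$, Dirichlet's approximation theorem gives integers $(k_1,k_2)\neq(0,0)$ of modulus at most $A$ with $|k_1\theta_1+k_2\theta_2|\leq1/A$.

In both cases $u_1^{k_1}u_2^{k_2}\neq1$; in the second case this follows from $u_2\notin\Gamma$ and the fact that $u_1$ has infinite order. In both cases, too, $u_2=\ii^ju_0^ku'$ with $0\leq j<4$. As $\hgt(u_2)\leq W_0\log B$, we have $|k|\leq2(W_0+2N)\log B$. Hence the number of possible pairs $(u_1,u_2)$ is moderate. Also, $u_1^{k_1}u_2^{k_2}$ is a product of powers of $\ii$, $u_0$ and $u'$ with moderate exponents. The lower bound in \eqref{eq:medium} now follows from \eqref{eq:Baker} with $t=2N\log B$.

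\emph{Step 2: small corrections.} By the pigeonhole principle there is a moderate $W$ such that any $W$ consecutive steps contain $2A$ disjoint windows with the same pair $(\theta_1,\theta_2)$. In each of them we may add any one of $\pm\theta_1,\pm\theta_2$ to the offset angle, by repeating or omitting a loop. Using $|k_1|+|k_2|$ of these windows, we can therefore add either $\chi$ or $-\chi$, where $\chi=|k_1\theta_1+k_2\theta_2|\in[\vartheta,1/A]$. This takes at most $2W$ steps.

As long as terms of both signs remain, choose the next term with sign opposite to the partial sum. All partial sums then have modulus at most $\max(|\theta_1|,|\theta_2|,\chi)$. The corresponding rotations have norm at most $\alpha$.

\emph{Step 3: shortening.} Mark the times that are multiples of $W$. Classify them by their cell and by an arc of headings of length at most $\vartheta$. There are at most $7N/\vartheta$ classes. Suppose that the car arrives at a mark with an offset angle of modulus at most $1/A$, as it does at time $0$. Omit everything up to the last mark of the same class. This changes the angle by at most $\vartheta$. Drive the next $W$ steps with a correction $\pm\chi$ opposite in sign to the angle. The modulus is then again at most $1/A$. If fewer than $W$ steps remain, drive them unchanged.

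Each class is used at most once, so the total length is moderate. The final angle has modulus at most $2/A$, which gives an offset of norm at most $\zeta$. All offsets have norm at most $\alpha+\zeta\leq2\alpha$.
\end{IEEEproof}

\subsection{General trajectories}
\begin{IEEEproof}[Proof of Proposition~\ref{prop:short}]
Place a cut at time $0$. From each cut, place the next one at the end of the shortest segment that is not commutative. This splits the trajectory into \emph{blocks} and a commutative remainder. Each block is a commutative segment followed by one step.

Call a cut a \emph{station} if one of the next $M$ cuts lies in the same fine cell. Any $M+1$ consecutive cuts include a station. At each station there begins a closed segment of at most $M$ blocks. It has type (F), because it contains a block.

Drive to the first station. On arriving at a station with an offset of norm at most $10\alpha$, omit everything up to the last station in the same cell. The norm is now at most $11\alpha$. Reduce it to at most $10\alpha$ by one round of the closed segment at that station, using statement 2) of Proposition~\ref{prop:closing}. Then drive to the next station. Whenever no station remains, drive to the end.

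Each cell is used at most once, so there are at most $N$ rounds. A lap splits into at most $4M$ commutative segments of the original trajectory. Each of the at most $N+1$ connecting drives splits into at most $2M+3$ of them. The new trajectory thus consists of at most $n_*=14NSM$ commutative segments, each driven with a constant offset of norm at most $30\alpha$. Its final offset has norm at most $10\alpha$.

Replace the inputs of each segment by those from Lemma~\ref{le:comm} with $\zeta=\alpha/(2n_*)$. By \eqref{eq:left}, a replacement started at the same pose follows the offset segment within $4\alpha$ and changes its final pose by at most $2\zeta$. Later inputs preserve distances, so these changes add up to at most $\alpha$. The resulting trajectory follows the original within $35\alpha$ and ends within $11\alpha$ of its final pose. Since $\log n_*$ and $\log(1/\zeta)$ are $O(N\log B)$, its length is at most $\exp((N\log B)^{C_1})$ for a computable absolute constant $C_1$.
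\end{IEEEproof}

\end{document}
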